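# Quantum Agents in Classical Environments: The Largest Gap Between Quantum and Classical Work Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work capacity of an environment is the highest rate at which a classical agent can extract work from it in a percept–action loop. We ask whether this limit survives when the agent's memory is quantum while the environment, the actions and the percepts remain classical. It does if the environment has no memory or ignores the actions. In general it fails by the largest possible margin. For every $\varepsilon>0$ we construct a binary environment of work capacity exactly zero, from which an agent with $O(\log(1/\varepsilon))$ qubits extracts $(1-\varepsilon)k_{\mathrm B}T\ln 2$ per round. For environments that reset every $N$ rounds, zero classical capacity implies zero quantum capacity. Nevertheless, the largest gap between the two capacities is $1-N^{-1/2+o(1)}$ in units of $k_{\mathrm B}T\ln2$. One qubit and $N=2$ already give a strict advantage.

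## I. Introduction

An agent that acts on its surroundings often has to remember what it did, and this memory has a thermodynamic price. Fiderer, Barth, Smith and Briegel [1] quantified the price for percept–action loops, extending the theory of agents that process a tape [2]. Their work capacity optimizes the rate of work extraction over all classical agents with finite memory. They showed that an optimal agent may have to forget its own actions even when they would help it predict.

Quantum systems offer other ways of keeping part of a record, which leads to the question studied here:

*Does the work capacity of a classical environment also limit agents with quantum memory? If not, by how much can it be exceeded?*

There is reason to expect that it does. All signals are classical, and the size of the memory is unrestricted. A classical agent can therefore reproduce any finite stretch of a quantum agent's behavior.

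Known quantum advantages do not decide the question. Refs. [3–5] extract work from quantum inputs. In particular, Gerhold and Fiderer [5] show that a qubit can outperform all classical memories on a tape of nonorthogonal states, an advantage that vanishes when the states are distinguishable. Thompson et al. [6] obtain energy savings with classical inputs, which can grow without bound. They compare the costs of executing a *prescribed* strategy on independent inputs, with memories determined by the past. For work capacity, the classical competitor may choose a different behavior altogether, and may use any memory. Finally, Beigi and Gohari [7] showed that conditioning on a quantum system can produce entropy differences that classical conditioning cannot, in a setting without a loop or a work rate.

We show that quantum memory can raise the work rate from zero to almost the maximum allowed by the alphabet (Theorem 2). We also determine, up to a logarithmic factor, how long an environment must run between resets to permit a given advantage (Theorem 3).

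Section II sets up the framework. Section III defines the quantum work capacity and identifies environments that admit no advantage. Section IV contains the main results, Section V a one-qubit example, and Section VI open questions. Proofs are in the Supplemental Material.

## II. Framework

We follow the notation of Ref. [1]. Thus $X_{u:v}=(X_u,\dots,X_{v-1})$, and $\langle\cdot\rangle_t$ is the Cesàro limit. The symbol $H$ denotes von Neumann entropy in bits, and $h_2$ is the binary entropy. Work is measured in units of $k_{\mathrm B}T\ln2$.

In round $t=0,1,\dots$ the agent emits an action $A_t$ and then receives a percept $S_t$, both in a finite alphabet $\mathcal A$. An *environment* $\mathtt{env}$ is a causal channel $\nu(s_{0:t}|a_{0:t})$ generated by finitely many hidden states, an initial distribution and a transition matrix $\phi(s,z'|a,z)$. It is *binary* if $\mathcal A=\{0,1\}$. All environments in this paper are classical.

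**Definition 1.** A *quantum agent model* consists of a finite-dimensional memory $M$, positive operators $\omega_a$ on $M$ with $\sum_a\operatorname{tr}\omega_a=1$, and completely positive maps $\mathcal E_{a|s}$ such that $\sum_a\mathcal E_{a|s}$ preserves the trace for each $s$. It is *classical* if, in a fixed basis, the $\omega_a$ are diagonal and the $\mathcal E_{a|s}$ preserve diagonal operators.

The classical models are those of Ref. [1]. The joint state of the history and the memory $M_t$ assigns to the history $(a_{0:t+1},s_{0:t+1})$ the unnormalized operator

$$
\nu(s_{0:t+1}|a_{0:t+1})\;\mathcal E_{a_t|s_{t-1}}\circ\dots\circ\mathcal E_{a_1|s_0}(\omega_{a_0}).\tag{1}
$$

We keep the isothermal assumptions of Ref. [1], including degenerate energies. By the second law, the update following round $t$ yields at most $H(A_{t+1}M_{t+1})-H(S_tM_t)$ units of work. Regrouping these terms gives the *work rate*

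$$
W=\langle w_t\rangle_t,\qquad w_t=H(A_t|M_t)-H(S_t|M_t).\tag{2}
$$

The limit always exists (Supplemental Material A). The same accounting is used for quantum transducers in Ref. [5].

**Definition 2.** An environment has *reset period* $N$ if $\nu$ is a product of copies of one causal channel $\mu(s_{0:N}|a_{0:N})$, acting on consecutive groups of $N$ rounds. Such an environment is *deterministic* if $\mu$ takes only the values $0$ and $1$.

## III. Quantum Work Capacity of Channels

**Definition 3.** The *quantum work capacity* $C_{\mathrm Q}(\mathtt{env})$ is the supremum of $W$ over quantum agent models. The supremum over classical models is the work capacity $C(\mathtt{env})$ of Ref. [1].

Conditional entropies of classical variables are nonnegative, and a memoryless agent with uniform actions has $w_t\ge0$. Hence

$$
0\le C\le C_{\mathrm Q}\le\log_2|\mathcal A|.\tag{3}
$$

**Theorem 1.** *We have $C_{\mathrm Q}(\mathtt{env})=C(\mathtt{env})$ in each of the following cases:*

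1. *$\mathtt{env}$ is memoryless invariant, that is, it has reset period $1$;*
2. *$\mathtt{env}$ is a product channel, that is, its percepts do not depend on the actions;*
3. *$\mathtt{env}$ has a reset period and is deterministic;*
4. *$\mathtt{env}$ has a reset period and $C(\mathtt{env})=0$.*

The proof is in Supplemental Material B. Cases 1 and 2 follow from data processing. Cases 3 and 4 follow from an explicit upper bound on $C_{\mathrm Q}$ in terms of $\mu$. Among environments that reset, an advantage therefore requires memory, feedback and randomness together.

## IV. Maximal Quantum Advantage

### A. Audit environments

Our environments reward the agent for forgetting its actions and then question it about them.

Fix integers $n,m\ge1$ and $\tau\ge0$, and set

$$
k=\lceil\log_2(144n^2)\rceil,\qquad \ell=m(2k+1),\qquad F=24k+1.
$$

Fix also vectors $c_j\in\mathbb F_2^n$ indexed by $j\in\mathbb F_2^k$. The binary *audit environment* starts unlocked. While unlocked, it repeats blocks of $B=n+\ell+\tau$ rounds:

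| Phase | Rounds | Actions | Percepts |
|---|---|---|---|
| Word | $n$ | recorded as $x\in\mathbb F_2^n$ | $0$ |
| Questions | $mk$ | ignored | fair bits, forming $y_1,\dots,y_m\in\mathbb F_2^k$ |
| Answers | $m(k+1)$ | recorded as $(j_i,b_i)\in\mathbb F_2^k\times\mathbb F_2$ for $1\le i\le m$ | $0$ |
| Toll | $\tau$ | required to be $0$ | fair bits |

Answer $i$ is *correct* if

$$
b_i=(c_{j_i}+c_{j_i+y_i})\cdot x.\tag{4}
$$

The audit *fails* if more than $m/16$ answers are incorrect. If the audit fails or a toll action equals $1$, the environment *locks* at the end of the block. From then on it returns $S_t=A_t$. This describes a channel with finitely many hidden states.

Condition (4) is the hidden matching relation of Bar-Yossef, Jayram and Kerenidis [8], with short questions as emphasized in Ref. [9]. We apply it to an encoding of $x$, as in quantum fingerprinting [10]. Without the encoding, a classical agent could pass with high probability while retaining only $O(\sqrt n)$ bits about $x$. We need it to retain nearly all $n$. Perry, Jain and Oppenheim [11] established such a requirement for a different task at zero error. The next lemma gives a bound that is linear in the error probability.

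**Lemma 1.** *The vectors $c_j$ can be chosen so that the following holds. Let the word $X$ and a classical memory $M$ have any joint distribution. Let the questions be uniform and independent of $(X,M)$, and let the answers be generated from $M$ and the questions. If the audit fails with probability $p$, then*

$$
H(X|M)\le F+16np.
$$

See Supplemental Material C. We fix such vectors from now on.

### B. A quantum agent

The agent has a clock, a classical buffer of $\ell$ bits, and $m$ registers of $k$ qubits. At the start of each block it clears the buffer and prepares every register in the uniform superposition.

In word round $i$ it draws a fair bit $x_i$ and applies the unitary $|j\rangle\mapsto(-1)^{(c_j)_ix_i}|j\rangle$ to every register. It emits $x_i$ and keeps no copy. After the word, every register is in the state

$$
|\psi_x\rangle=2^{-k/2}\sum_j(-1)^{c_j\cdot x}|j\rangle .
$$

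To answer $y_i\ne0$, the agent measures register $i$ in the basis $(|j\rangle+(-1)^b|j+y_i\rangle)/\sqrt2$, with one representative $j$ for each pair, and reports $(j,b)$. Outcomes that violate Eq. (4) have amplitude zero. To $y_i=0$ it answers $(0,0)$. All its other actions are $0$.

The environment never locks, although the registers hold at most $mk$ bits of information about the $n$-bit word.

### C. Main results

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a binary environment with*

$$
C(\mathtt{env})=0\qquad\text{and}\qquad C_{\mathrm Q}(\mathtt{env})\ge1-\varepsilon .
$$

*The rate $1-\varepsilon$ is reached by an agent whose entire memory consists of $O(\log(1/\varepsilon))$ qubits.*

The proof (Supplemental Material D) takes $m=1$ and $\tau=2(F+\ell)$. By Lemma 1, a classical agent can gain more than $F$ units from a word only by risking the lock, which closes at most once. The toll cancels its remaining gains. For $n=10^6$, a coherent register of $48$ qubits gives a rate above $0.99$.

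For a general quantum agent, it is not automatic that a single physical copy attains the bound (2) [5]. For the agent above there is a direct protocol. In the word phase it expands each incoming $0$ isothermally into a fair bit, gaining one unit, and applies a controlled unitary at no cost. The rest of the block can be carried out unitarily with $O(\ell+\tau)$ blank qubits. These qubits and the registers are then erased at one unit each. The net gain is $n-O(\ell+\tau)$ per block, so the separation holds for a single agent using only elementary operations.

Theorem 1 shows that the exact zero in Theorem 2 requires an environment that never resets. A nearly maximal gap does not. Let $G(N)$ be the supremum of $C_{\mathrm Q}-C$ over all binary environments with reset period $N$.

**Theorem 3.** *There is a constant $c$ such that, for every $N\ge2$,*

$$
1-c\sqrt{\frac{\log N}{N}}\;\le\;G(N)\;\le\;1-\frac1{20\sqrt N}.
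$$

*Moreover, audit environments with reset period $N$ give a gap of $1-O(N^{-1/2}\log N)$ even if, in every block, each register independently suffers an arbitrary error with probability at most $1/32$ while waiting to be measured.*

The lower bounds are proved in Supplemental Material D. The upper bound, proved in Supplemental Material E, covers quantum memories of every dimension. It rests on the observation that a nearly perfect agent has a long stretch of rounds in which it is rarely surprised. A classical agent can sample that stretch in advance and discard each action as it plays it.

## V. Example

An advantage needs neither a lock nor a large register. By Theorem 1, the shortest reset period that can support one is $N=2$.

### A. Environment

Let $\mathcal A=\mathbb Z_3$. In the first round of each period, the environment receives $x$ and returns a uniform symbol $y$. In the second round it receives a guess $x'$ and computes the score

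$$
v=\begin{cases}0&\text{if }y\in\{x,x'\},\\ +1&\text{if }x'=x\ne y,\\ -1&\text{if }x,x',y\text{ are distinct.}\end{cases}
$$

It returns $1$ with probability $1/4-v/10$, and $0$ otherwise. A correct guess thus makes the percept more predictable.

### B. Agent models

Let $r_0,r_1,r_2$ be coplanar unit vectors at angles of $120^\circ$. The quantum agent emits a uniform $x$ and keeps a qubit with Bloch vector $\lambda r_x$. On receiving $y$, it measures along $r_{y+1}-r_{y-1}$, emits $y\pm1$ according to the outcome, and resets the qubit.

**Proposition 1.** *For a suitable $\lambda$, this agent, whose memory is one qubit and a two-state clock, has a work rate strictly greater than $C(\mathtt{env})$.*

The proof is in Supplemental Material F. The margin it certifies is small, about $5\times10^{-5}\,k_{\mathrm B}T$ per period.

## VI. Discussion and Future Directions

Whether a classical environment is a source of work can depend entirely on the physics of the agent's memory. In an audit environment, a classical agent must retain almost the whole word to be ready for a question it has not yet seen. A quantum agent is equally ready while retaining almost none of it.

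Several questions remain open.

- **The logarithm.** The two bounds on $1-G(N)$ differ by a factor of order $\sqrt{\log N}$.
- **Memory size.** We do not know whether order $\log(1/\varepsilon)$ qubits are necessary in Theorem 2.
- **Small environments.** Our environments store $\Theta(n)$ bits for $m=1$, and the vectors $c_j$ come from a probabilistic argument. Small explicit instances with a substantial gap would be useful for experiments. It is also open whether quantum memory helps in the golden-mean example of Ref. [1].

---

# Supplemental Material

We use the standard facts on data processing, typical subspaces and gentle measurement, as well as the Fano and Pinsker inequalities [12].

## A. Basic properties of the loop

Write $P_t=(A_{0:t+1},S_{0:t})$ for the past. By Eq. (1), $S_t$ and $M_t$ are independent given $P_t$. Hence

$$
H(S_t|P_t)=H(S_t|P_tM_t)\le H(S_t|M_t).\tag{A1}
$$

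The agent's update is a channel from $S_tM_t$ to $A_{t+1}M_{t+1}$. Data processing therefore applies to it, with a copy of the history as a spectator.

**Existence of the work rate.** The joint state of the hidden state, $A_t$ and $M_t$ evolves under a fixed finite-dimensional channel, whose powers are bounded. By the Jordan decomposition, this state equals $\sum_i\lambda_i^tX_i+o(1)$ with $|\lambda_i|=1$. Every polynomial in its entries therefore has a Cesàro limit. By uniform approximation, so does every continuous function of the state, including $w_t$.

**Reduction to one period.** An *$N$-round agent* is defined as in Definition 1, except that it runs for $N$ rounds and its maps $\mathcal E^t_{a|s}$ and memory spaces may depend on $t$. For an environment with reset period $N$,

$$
NC_{\mathrm Q}=\sup\sum_{t=0}^{N-1}w_t,\tag{A2}
$$

where the supremum is over $N$-round agents. The same holds for $C$ with classical agents.

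Indeed, by Eq. (1) and the product form of $\nu$, any agent model acts within each period as an $N$-round agent. Conversely, an $N$-round agent can be repeated by adding a clock and preparing its initial state afresh in every period. The clock is deterministic and changes no entropy.

The next lemma lets us condition on events that the agent may have forgotten.

**Lemma A1.** *Let $\Lambda_0$ be constant. For $t\ge1$, let $\Lambda_t$ be a function of $A_{0:t}S_{0:t}$ that determines $\Lambda_{t-1}$. Then*

$$
\sum_{t<u}w_t\le\sum_{t<u}\big[H(A_t|M_t\Lambda_t)-H(S_t|M_t\Lambda_t)\big]+H(\Lambda_{u-1}).
$$

*Proof.* The difference between $w_t$ and the bracket is $I[\Lambda_t;A_tM_t]-I[\Lambda_t;S_tM_t]$. Data processing and the chain rule give

$$
I[\Lambda_{t+1};A_{t+1}M_{t+1}]\le I[\Lambda_{t+1};S_tM_t]\le I[\Lambda_t;S_tM_t]+H(\Lambda_{t+1}|\Lambda_t).
$$

The differences therefore sum to at most $\sum_{t<u-1}H(\Lambda_{t+1}|\Lambda_t)=H(\Lambda_{u-1})$. ∎

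## B. Environments without an advantage

For an environment with reset period $N$, define $g_0=\mu$ and

$$
g_{t+1}(a_{t+1:N},s_{t+1:N})=\max_{s_t}\sum_{a_t}g_t(a_{t:N},s_{t:N}),\qquad \Gamma=g_N .
$$

The number $\Gamma$ plays a role similar to the efficacy parameter of feedback control [13]. The following proof compares the agent's maps with subunital ones, an idea familiar from the work cost of quantum processes [14].

**Lemma B1.** $NC_{\mathrm Q}\le\log_2\Gamma$.

*Proof.* Fix an $N$-round agent and $\delta>0$, and run $r$ independent copies of the loop. In this proof, actions, percepts, maps and the functions $g_t$ refer to the $r$-fold system. Each $g_t$ is then a product over the copies, so $g_N=\Gamma^r$. Entropies refer to a single copy.

Let $\Pi_t$ and $\Pi'_t$ be the $\delta$-typical projectors of $\rho_{A_tM_t}^{\otimes r}$ and $\rho_{S_tM_t}^{\otimes r}$. They are block diagonal in the classical symbol, with blocks $\Pi_{t,a}$ and $\Pi'_{t,s}$. They satisfy

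$$
\Pi_t\,\rho_{A_tM_t}^{\otimes r}\,\Pi_t\le2^{-r(H(A_tM_t)-\delta)}\mathbb 1,\qquad
\Pi'_t\le2^{r(H(S_tM_t)+\delta)}\rho_{S_tM_t}^{\otimes r}.\tag{B1}
$$

Insert these $2N$ projectors into the loop. Each accepts the undisturbed state with probability tending to $1$ as $r\to\infty$. By gentle measurement, the probability $p_r$ that all of them accept also tends to $1$.

We now bound $p_r$ from above. Set

$$
\tilde\omega_a=\Pi_{0,a}\,\omega_a\,\Pi_{0,a},\qquad
\tilde{\mathcal E}^t_{a|s}(\cdot)=\Pi_{t,a}\,\mathcal E^t_{a|s}\big(\Pi'_{t-1,s}\cdot\Pi'_{t-1,s}\big)\,\Pi_{t,a}.
$$

By Eq. (B1), for every $a$ we have $\tilde\omega_a\le\kappa_0\mathbb 1$ and $\sum_s\tilde{\mathcal E}^t_{a|s}(\mathbb 1)\le\kappa_t\mathbb 1$, where

$$
\kappa_0=2^{-r(H(A_0M_0)-\delta)},\qquad \kappa_t=2^{-r(H(A_tM_t)-H(S_{t-1}M_{t-1})-2\delta)} .
$$

Just before the last projector, the memory operator belonging to the last percept $s_{N-1}$ is

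$$
\Omega_{s_{N-1}}=\sum_{a_{0:N},\,s_{0:N-1}}g_0\;\tilde{\mathcal E}^{N-1}_{a_{N-1}|s_{N-2}}\circ\dots\circ\tilde{\mathcal E}^1_{a_1|s_0}(\tilde\omega_{a_0}).
$$

Perform the sums in the order $a_0,s_0,a_1,s_1,\dots$. First, $\sum_{a_0}g_0\,\tilde\omega_{a_0}\le\kappa_0g_1\mathbb 1$, and this bound does not depend on $s_0$. Applying $\tilde{\mathcal E}^1_{a_1|s_0}$ and summing over $s_0$ gives at most $\kappa_0\kappa_1g_1\mathbb 1$. Summing over $a_1$ gives at most $\kappa_0\kappa_1g_2\mathbb 1$. Continuing in this way yields $\Omega_s\le\Gamma^r\prod_t\kappa_t\,\mathbb 1$. Therefore

$$
p_r\le\Gamma^r\Big(\prod_t\kappa_t\Big)\operatorname{tr}\Pi'_{N-1}\le2^{\,r\left(\log_2\Gamma-\sum_tw_t+2N\delta\right)} .
$$

Since $p_r\to1$ and $\delta$ is arbitrary, $\sum_tw_t\le\log_2\Gamma$. The lemma follows from Eq. (A2). ∎

*Proof of Theorem 1.* For cases 1 and 2 we use the classical capacities from Table II of Ref. [1]. They are $\max_{p_A}[H(A)-H(S)]$ and $\log_2|\mathcal A|-h(\boldsymbol S)$, respectively, where $h(\boldsymbol S)$ is the entropy rate of the percepts.

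In case 1, data processing gives $I[S_t;M_t]\le I[A_t;M_t]$, so $w_t\le H(A_t)-H(S_t)\le C$. In case 2, Eq. (A1) gives $H(S_t|M_t)\ge H(S_t|P_t)=H(S_t|S_{0:t})$, so $W\le\log_2|\mathcal A|-h(\boldsymbol S)$.

For cases 3 and 4, identify $\mathcal A$ with $\mathbb Z_q$. Choose maximizers in the definition of $\Gamma$, beginning with $s_{N-1}$. This produces functions $f_t(a_{t+1:N})$ such that

$$
\Gamma=\sum_a\mu(f(a)|a).
$$

Consider a classical agent that draws its whole action string at the start. In round $t$ it holds $M_t=(D_{0:t},A_{t+1:N})$, where $D_i=S_i-f_i(A_{i+1:N})$. Each update is a bijection from $(S_t,M_t)$ to $(A_{t+1},M_{t+1})$. The sum therefore telescopes:

$$
\sum_tw_t=H(A_{0:N})-H(D_{0:N}).
$$

In case 3, draw the action string uniformly from the $\Gamma$ strings with $\mu(f(a)|a)=1$. Then $D_{0:N}=0$, and the sum equals $\log_2\Gamma$. This matches Lemma B1.

In case 4, draw it uniformly from $\mathbb Z_q^N$. Since $C=0$, the string $D_{0:N}$ must be uniform. It equals $0$ with probability $q^{-N}\Gamma$, so $\Gamma=1$. Lemma B1 then gives $C_{\mathrm Q}=0$. ∎

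## C. Proof of Lemma 1

**Choice of the vectors.** Draw the $c_j$ independently and uniformly, and put $r=24k$. Fix linearly independent words $x^1,\dots,x^r$. The vectors

$$
u_j=(c_j\cdot x^1,\dots,c_j\cdot x^r)\in\mathbb F_2^r
$$

are independent and uniform. Call a pair $\{j,j'\}$ of distinct indices *biased* if $u_j+u_{j'}$ has Hamming weight at most $r/4$ or at least $3r/4$. By Hoeffding's inequality, a given pair is biased with probability at most $2e^{-r/8}<2\cdot2^{-4k}$.

Along the edges of a fixed forest on $\mathbb F_2^k$, the sums $u_j+u_{j'}$ are independent. There are fewer than $(2^{2k}/2)^{12n}$ forests with $12n$ edges, and at most $2^{24kn}$ tuples of words. Hence the probability that some independent tuple has a forest of $12n$ biased pairs is less than

$$
2^{24kn}\,(2^{-2k})^{12n}=1 .
$$

Fix vectors $c_j$ for which this does not happen. If $r>n$, there are no independent tuples and any choice will do.

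**Most questions have no good answer.** Fix an independent tuple, and let $v_i$ be the component sizes in its graph of biased pairs. Then $\sum_i(v_i-1)<12n$. The number of biased pairs is therefore at most $\sum_iv_i(v_i-1)/2<72n^2$.

Call a question $y$ *exceptional* if $y=0$ or if $y=j+j'$ for some biased pair. At most $72n^2\le2^k/2$ questions are exceptional. For any other question, every answer $(j,b)$ is incorrect for more than a quarter of the words $x^1,\dots,x^r$.

A *rule* $\beta$ is a deterministic map from $m$-tuples of questions to $m$-tuples of answers. We have shown that, for every rule and every independent tuple, the expected fraction of incorrect answers is at least $1/8$ on average over the words in the tuple.

Let $T_\beta$ be the set of words on which $\beta$ fails the audit with probability less than $1/16$. For each such word, the expected fraction of incorrect answers is less than $1/16+1/16=1/8$. Thus $T_\beta$ contains no $r$ independent words, and $|T_\beta|\le2^{24k}$.

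**The entropy bound.** Given $M$, draw in advance the answers to every possible tuple of questions. This yields a random rule $\beta$ that is generated from $M$ and has the same failure probability $p$. The questions are independent of $(X,\beta)$, so $p\ge\Pr[X\notin T_\beta]/16$. Distinguishing whether or not $X\in T_\beta$, we obtain

$$
H(X|M)\le H(X|\beta)\le1+24k+n\Pr[X\notin T_\beta]\le F+16np.\qquad∎
$$

## D. Work extraction from audit environments

**Lemma D1.** *Every classical agent, even with time-dependent updates, satisfies over the first $K$ blocks*

$$
\sum_{t<KB}w_t\le K\max\{0,\,F+\ell-\tau/2\}+16n+2\tau+\log_2K .
$$

*Proof.* Number the blocks from $1$. Let $\Lambda_t$ be the number of the block at whose end the environment locked, if this happened before round $t$, and $0$ otherwise. For $t<KB$ it takes at most $K$ values. By Lemma A1, we may condition every term on $\Lambda_t$ at a total cost of $\log_2K$.

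Locked rounds contribute zero, because $S_t=A_t$. Now condition on block $i$ starting unlocked, and let $p_i$ be the conditional probability that it ends locked. We treat its phases in turn.

*Word.* Let the word rounds be $u,\dots,u+n-1$, and set $M=M_{u+n-1}$. The percepts are constant in these rounds. Hence $(A_{t+1:u+n},M)$ is generated from $M_t$ alone, and

$$
w_t=H(A_t|M_t)\le H(A_t|A_{t+1:u+n}M).
$$

By the chain rule, the right-hand sides sum to $H(X|M)$. The answers are generated from $M$ and the fresh questions. Lemma 1 therefore bounds the sum by $F+16np_i$.

*Questions and answers.* These $\ell$ rounds contribute at most $\ell$.

*Toll.* Here $H(S_t|M_t)=1$ and $\Pr[A_t=1]\le p_i$. Gibbs' inequality with the reference distribution $(4/5,1/5)$ gives $h_2(p)\le\log_2(5/4)+2p\le1/2+2p$. Each toll round thus contributes at most $2p_i-1/2$.

Altogether, the block contributes at most $F+\ell-\tau/2+(16n+2\tau)p_i$. Multiply by the probability $\pi_i$ that it starts unlocked, and sum over $i$. The environment locks at most once, so $\sum_i\pi_ip_i\le1$. This gives the claim. ∎

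**Lemma D2.** *The agent of Section IV B has $\sum_tw_t\ge n-mk-\ell-\tau$ in every block.*

*Proof.* Let $\eta_i$ be the joint entropy of the registers after $i$ word bits. Then $\eta_0=0$ and $\eta_n\le mk$. In word round $i$, a fresh fair bit controls a unitary on the registers. Hence $H(A_tM_t)=1+\eta_{i-1}$ and $H(M_t)=\eta_i$. The terms $H(A_t|M_t)$ of the word therefore sum to $n-\eta_n\ge n-mk$. The percepts in these rounds are constant. In every other round, $w_t\ge-1$. ∎

*Proof of Theorem 2.* Take $m=1$ and $\tau=2(F+\ell)$. Dividing the bound of Lemma D1 by $KB$ and letting $K\to\infty$ gives $W\le0$ for every classical agent. Thus $C=0$ by Eq. (3). Lemma D2 gives

$$
C_{\mathrm Q}\ge\frac{n-k-\ell-\tau}{n+\ell+\tau}=1-O\!\left(\frac{\log n}{n}\right).
$$

This is at least $1-\varepsilon$ for some $n=O(\varepsilon^{-1}\log(1/\varepsilon))$. The clock, the buffer and the register together occupy $O(\log n)$ qubits. ∎

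*Proof of the lower bounds in Theorem 3.* Since $G(N)\ge0$, we may assume that $N$ is large. Take $\tau=0$. Let each period start unlocked and consist of $K=\lfloor N/B\rfloor$ blocks, followed by fewer than $B$ rounds with $S_t=A_t$. Equation (A2) and Lemmas D1 and D2 give

$$
NC\le K(F+\ell)+16n+\log_2K,\qquad NC_{\mathrm Q}\ge N-B-3K\ell .
$$

Because $F=O(\ell)$ and $K\le N/n$, it follows that

$$
C_{\mathrm Q}-C\ge1-O\!\left(\frac{\ell}{n}+\frac{n+\ell}{N}\right).\tag{D1}
$$

For $m=1$ and $n=\lceil\sqrt{N\log N}\rceil$ we have $\ell=O(\log N)$. This proves the lower bound on $G(N)$.

For noisy registers, take $m=\lceil1024\ln N\rceil$ and $n=\lceil\sqrt N\log N\rceil$, so that $\ell=O(\log^2N)$. Only a corrupted register can produce an incorrect answer. By Hoeffding's inequality, each audit fails with probability at most $e^{-m/512}\le N^{-2}$. The environment therefore locks within a period with probability at most $1/N$.

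The agent follows its routine regardless of the lock. The terms $H(A_t|M_t)$ in the word rounds are unchanged, and these rounds now have $H(S_t|M_t)\le h_2(1/N)$. The additional loss per period is at most $Nh_2(1/N)=O(\log N)$. The estimate (D1) thus holds with the noisy agent's rate in place of $C_{\mathrm Q}$, and gives the gap $1-O(N^{-1/2}\log N)$. ∎

## E. The upper bound in Theorem 3

Fix a binary environment with reset period $N$ and a quantum $N$-round agent. Define the nonnegative quantities

$$
\alpha_t=1-H(A_t|M_t),\qquad\sigma_t=H(S_t|M_t),\qquad\Delta=\sum_{t<N}(\alpha_t+\sigma_t).
$$

The agent's total work is $N-\Delta$. Put $L=\lfloor\sqrt N\rfloor\ge\sqrt N/2$. By Eq. (A2), it suffices to prove

$$
\Delta+NC\ge L/10 .\tag{E1}
$$

This is immediate if $\Delta\ge L/10$. Otherwise, among $L$ disjoint windows of $L$ consecutive rounds there is one, say $u\le t<v$, with

$$
\sum_{t=u}^{v-1}(\alpha_t+\sigma_t)\le1/10 .\tag{E2}
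$$

**The rest of the window reveals little about an action.** Fix $t$ in the window. For $t\le i<v$, let $R_i=(S_{t:i},A_{t+1:i+1})$, so that $R_t$ is empty. Since $S_i$ is classical,

$$
H(A_t|R_iS_iM_i)\ge H(A_t|R_iM_i)-H(S_i|R_iM_i)\ge H(A_t|R_iM_i)-\sigma_i .
$$

For $i+1<v$, data processing gives $H(A_t|R_{i+1}M_{i+1})\ge H(A_t|R_iS_iM_i)$. Chain these inequalities and discard the final memory. With Eq. (E2), this yields

$$
H(A_t|S_{t:v}A_{t+1:v})\ge1-\alpha_t-\sum_{i=t}^{v-1}\sigma_i\ge9/10 .\tag{E3}
$$

**A classical agent.** We construct a classical $N$-round agent in three stages. Its second stage uses a memory made of future outputs, in the spirit of the retrodictive generators of Ref. [2].

1. In rounds $t<u$, it stores the full past $P_t$ and draws each action with the conditional probabilities of the quantum loop. Round $t$ contributes $-H(S_t|P_t)\ge-\sigma_t$, by Eq. (A1).
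2. Before round $u$, it samples a continuation $(\hat A_{u:v},\hat S_{u:v})$ from the law of the quantum loop, conditioned on the history so far. In round $t$ of the window it plays $\hat A_t$ and keeps only $M'_t=(\hat S_{t:v},\hat A_{t+1:v})$.
3. In rounds $t\ge v$, it keeps no memory and acts uniformly at random. These rounds contribute at least zero.

The history before round $u$, together with the sampled continuation, has the law of the quantum loop. Hence $H(\hat A_t|M'_t)\ge9/10$ by Eq. (E3).

Let $S'_t$ be the percepts that the classical agent actually receives. By Jensen's inequality and Eqs. (A1) and (E2),

$$
\Pr[S'_{u:v}=\hat S_{u:v}]=\mathbb E\prod_{t=u}^{v-1}p(S_t|P_t)\ge2^{-\sum_{t=u}^{v-1}H(S_t|P_t)}\ge2^{-1/10}>0.93 .
$$

Here the expectation and the entropies refer to the quantum loop. Since $M'_t$ contains $\hat S_t$, Fano's inequality gives $H(S'_t|M'_t)\le h_2(0.07)<0.4$.

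Every round of the window thus contributes at least $1/2$. It follows that $NC\ge L/2-\Delta$, which implies Eq. (E1). ∎

## F. Details on the example

In this section, entropies and work are in nats, and $h$ is the binary entropy in nats. Put $\gamma=(\ln3)/10$ and $W_0=\ln3-h(1/4)$. Write $J=\ln3-H(X|M_0)$, and let $S$ be the second percept. The first percept $Y$ is uniform and independent of $(X,M_0)$, so

$$
w_0+w_1=-J+H(X'|M_1)-H(S|M_1).
$$

**Classical agents.** Let $p$ be the posterior distribution of $X$ given $M_0$, and let $\mathsf u$ be the uniform distribution. Then $J=\mathbb E\,D(p\|\mathsf u)$, where $D$ is the relative entropy.

The pair $(X',M_1)$ is generated from $(M_0,Y)$. The posterior of $X$ given $(M_0,Y,X',M_1)$ is therefore still $p$. Consequently $\bar v=\mathbb E[v|M_0YX'M_1]$ is either zero or a difference of two entries of $p$. Pinsker's inequality gives

$$
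\mathbb E\,\bar v^2\le\mathbb E\|p-\mathsf u\|_1^2\le2J .
$$

We have $h'(1/4)=\ln3$, and $|h''|<8$ on $[0.15,0.35]$. Taylor's theorem then yields

$$
H(S|M_1)\ge\mathbb E\,h(1/4-\bar v/10)\ge h(1/4)-\gamma\,\mathbb Ev-0.08J .
$$

For any way of guessing,

$$
\mathbb E[v|M_0]\le\tfrac13\sum_y|p(y+1)-p(y-1)|=\tfrac23(p_{\max}-p_{\min}).
$$

Set $z=2\gamma/(3\cdot0.92)$. Using $H(X'|M_1)\le\ln3$ and the Gibbs variational principle, we find

$$
w_0+w_1-W_0\le0.92\;\mathbb E\big[z(p_{\max}-p_{\min})-D(p\|\mathsf u)\big]\le0.92\,\ln\frac{1+2\cosh z}{3}.
$$

Comparing power series shows that $(1+2\cosh z)/3\le e^{z^2/3}$. Every classical agent therefore satisfies

$$
w_0+w_1\le W_0+\frac{4\gamma^2}{27\cdot0.92}<W_0+0.162\,\gamma^2 .\tag{F1}
$$

**The qubit agent.** The average state of the qubit is maximally mixed, so $J=\ln2-h\big((1+\lambda)/2\big)$. Given $x\ne y$, the expected score is $\lambda\sqrt3/2$. Hence $\mathbb Ev=\lambda/\sqrt3$.

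The guess $X'$ is uniform, and $M_1$ is in a fixed pure state. By concavity, $H(S)\le h(1/4)-\gamma\,\mathbb Ev$. Choosing $\lambda=\tanh(\gamma/\sqrt3)$ gives

$$
w_0+w_1-W_0\ge\frac{\gamma\lambda}{\sqrt3}-J=\ln\cosh\frac{\gamma}{\sqrt3}\ge\frac{\gamma^2}{6}-\frac{\gamma^4}{108}>0.166\,\gamma^2 .
$$

Together with Eqs. (F1) and (A2), this proves Proposition 1. ∎
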